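\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ep}{\mathcal E_p}
\newcommand{\nH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\bD}{\bar\Delta}
\newcommand{\Dopt}{\Delta_{\mathrm{opt}}}
\newcommand{\iu}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Convergent Iterations for Assessing Network Resilience at
  Arbitrary Perturbation Energy and Eigenvalue Multiplicity}
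\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper considers how far to the right an adversary can move the
  spectrum of a linear network using perturbations with limited energy,
  a given sparsity pattern, and bounded entries. Liu, Mart\'inez, and
  Cort\'es showed that an eigenvector iteration converges to this
  structured pseudospectral abscissa if the energy is small, the
  worst-case perturbation is not fully saturated, its rightmost
  eigenvalue is simple, and the initial guess is close to it. We design
  an algorithm whose iterates converge to a first-order stationary
  perturbation for every network, energy, and initial guess, with no
  assumption on the Jordan structure. After $N$ eigenvalue computations,
  the abscissa is within $o(1/N)$ of its limit. The limit is a
  worst-case perturbation if the initial guess is nearly optimal, or if
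  the algorithm is also supplied with a dense sequence of samples.
  Convergence is linear when the limit has quadratic growth, and we show
  that the worst-case perturbation has this property for generic edge
  weights under a non-saturation condition. For irreducible cooperative
  networks with positive weights on the attacked links, we prove that
  quadratic growth also gives local linear convergence of the original
  iteration at every energy.
\end{abstract}

\section{Introduction}

A stable network can lose stability when the weights of a few of its
links are altered. An operator who wants to quantify this risk has to
find the most damaging modification available to an adversary with a
given budget. The budgets of interest are those large enough to bring
the network close to instability. At that scale, the attack may exhaust
the admissible range of every link, several modes may compete for the
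rightmost position, and modes may merge into defective eigenvalues, near
which the spectral abscissa is not Lipschitz. This paper develops an
iterative method whose convergence guarantees remain valid in all these
situations.

\subsubsection*{Literature review}
The largest spectral abscissa reachable with a given budget is the
pseudospectral abscissa. Guglielmi and Overton~\cite{GO} approximate it
by repeatedly building a perturbation from the current left and right
eigenvectors, and prove local convergence for small perturbations. The
work~\cite{BGN} obtains a similar result for Toeplitz structure. Our
starting point is the work of Liu, Mart\'inez, and Cort\'es~\cite{LMC},
which treats real perturbations with sparsity and saturation
constraints. Its main theorem gives local linear convergence under
simplicity, non-saturation, and small-energy hypotheses. Global
convergence and arbitrary energies are left there as future work.

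Other methods reach larger energies but still restrict the rightmost
eigenvalues. The gradient flow in~\cite{GGMO} is analyzed while the
rightmost eigenvalue stays simple and unique up to conjugation. For
linear structures satisfying an injectivity condition,~\cite{GLS} proves
that a rank-one differential equation converges locally to nondegenerate
optimizers with a simple target eigenvalue. The work~\cite{KP} computes
locally optimal sparse perturbations through a penalty method,
and~\cite{NP} surveys recent methods for related nearness problems. The
closest result to ours is due to Apkarian, Dao, and
Noll~\cite[Theorem~2]{ADN}. Their method maximizes the spectral abscissa
over a compact convex set and converges to a Karush--Kuhn--Tucker point
from any initial guess, provided that the rightmost eigenvalues at all
accumulation points are simple, or are semisimple and satisfy a further
condition. We are not aware of a convergence theorem for an ascent
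method for this problem that places no condition on the eigenvalues at
the limit.

We build on several known ideas. The mean of an isolated group of
eigenvalues depends analytically on the matrix~\cite{Kato}. Burke and
Overton~\cite{BO} found the conditions on a direction that are forced
when the spectral abscissa grows at most linearly along it. The use of
the {\L}ojasiewicz inequality to bound the length and rate of a descent
sequence follows~\cite{AB,ABS}. The relation between quadratic growth
and slopes of semi-algebraic functions is from~\cite{DI}, and the
generic character of quadratic growth is studied in~\cite{DIL}. For
cooperative networks we use the convexity of the Perron
root~\cite{Kingman,Nussbaum}.

\subsubsection*{Statement of contributions}
We work with the model of~\cite{LMC}. Our first contribution is an
algorithm that ascends the mean real part of the $p$ rightmost
eigenvalues, together with a rule for selecting~$p$. We show that the
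rule identifies, in finitely many iterations, the number of rightmost
eigenvalues at the limit. This yields our main result,
Theorem~\ref{thm:main}: for arbitrary data and initial guess, the
iterates converge to a stationary perturbation, and the abscissa
approaches its limit at the rate $o(1/N)$ in the number $N$ of
eigenvalue computations. From nearly optimal initial guesses, that limit
is the structured pseudospectral abscissa, with none of the other
hypotheses of~\cite{LMC}. The same holds from any initial guess if a
dense sequence of samples is added. The rate is linear if the limit has
quadratic growth, even when its rightmost eigenvalues are defective.

Our second contribution concerns quadratic growth. We show that it
follows from the estimates on which the theorem of~\cite{LMC} rests. We
also show that, at any energy, it follows from non-saturation alone for
generic weights of the attacked edges.

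Our final contribution concerns the iteration of~\cite{LMC} itself. It
converges locally and linearly, at any energy, to a worst-case
perturbation with quadratic growth, provided that the perturbed network
is cooperative and irreducible and the attacked links have positive
nominal weights. A two-node example shows that it can be locally
unstable without the last condition.

\section{Preliminaries}

This section fixes the notation and collects the tools used in the
analysis.

\subsubsection*{Notation}
We equip $\R^{n\times n}$ with the inner product
$\ip{X}{Y}=\Tr(X^\top Y)$ and the Frobenius norm $\|\cdot\|$. The
induced 2-norm is $\|\cdot\|_2$, and $\mathbb B_\epsilon$ is the closed
Frobenius ball of radius $\epsilon$ about the origin. We write
$\Lambda(B)$ for the spectrum of $B$ and $\alpha(B)$ for its largest
real part. An eigenvalue is \emph{rightmost} if its real part is
$\alpha(B)$. Right and left eigenvectors $x,y$ of a simple eigenvalue
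are always scaled to have unit length and $y^*x>0$. A matrix is
\emph{Metzler} if its off-diagonal entries are nonnegative.

\subsubsection*{Projected steps}
Let $\K\subset\R^{n\times n}$ be compact and convex, with projection
$\Pi$ and normal cone
$\Nc_\K(D)=\{G:\ip{G}{D'-D}\le0\text{ for all }D'\in\K\}$. Given
$D\in\K$, a matrix $G$, and $t>0$, let $d_t=\Pi(D+tG)-D$. This step
maximizes $t\ip{G}{d}-\|d\|^2/2$ over $d\in\K-D$. Therefore
\begin{equation}\label{eq:proj}
  G-d_t/t\in\Nc_\K(D+d_t),\qquad
  \ip{G}{d_t}\ge\|d_t\|^2/t,\qquad \|d_t\|\le t\|G\|,
\end{equation}
and $d_t=0$ if and only if $G\in\Nc_\K(D)$. Adding the optimality
inequalities for two values of $t$ shows that $t\mapsto\ip{G}{d_t}$ is
nondecreasing.

\subsubsection*{Matrix perturbation theory}
Individual eigenvalues need not be differentiable, but their power sums
over an isolated group are, cf.~\cite[Chapter~II]{Kato}.

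\begin{lem}[Power sums of a group of eigenvalues]\label{lem:power}
  Let $\Gamma$ be a simple closed contour that avoids $\Lambda(B)$, and
  let $P$ be the spectral projector of the eigenvalues it encloses. Let
  $c\in\C$ and let $h\ge1$ be an integer. Then $P$ and the sum of
  $(\lambda-c)^h$ over the enclosed eigenvalues, counted with
  multiplicity, are analytic functions of the matrix near $B$. The
  derivative of the sum in the direction $E$ is
  $h\Tr\big((B-cI)^{h-1}PE\big)$.
\end{lem}
\begin{proof}
  With $R(z)=(zI-B)^{-1}$, the projector is
  $\frac1{2\pi\iu}\oint_\Gamma R\,dz$ and the sum is
  $\frac1{2\pi\iu}\oint_\Gamma(z-c)^h\Tr R\,dz$. The derivative of
  $\Tr R$ in the direction $E$ is $\Tr(R^2E)=-\frac{d}{dz}\Tr(RE)$.
  Integration by parts gives the formula.
\end{proof}

\subsubsection*{Semi-algebraic geometry}
We use three standard facts, cf.~\cite{BCR}. First, sets and functions
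defined by first-order formulas in polynomial inequalities are
semi-algebraic. Second, a semi-algebraic function on $\R^m$ is $C^2$
outside a closed semi-algebraic set of dimension less than $m$. Third
(curve selection), if a point lies in the closure of a semi-algebraic
set, there is an analytic curve $\xi$, defined near $0$, that passes
through the point at $u=0$ and lies in the set for small $u>0$.

For a differentiable function $\phi$, define its \emph{slope} on $\K$ by
\[
  \sigma(D)=\dist\big(\nabla\phi(D),\Nc_\K(D)\big).
\]
The next result is~\cite[Theorem~3.1]{BDL} applied to $-\phi$ restricted
to a compact neighborhood of $\bD$ in $\K$. If $\sigma(\bD)>0$, it holds
simply because $\sigma$ is lower semicontinuous.

\begin{thm}[{\L}ojasiewicz inequality]\label{thm:loj}
  Let $\K$ be compact, convex, and semi-algebraic, and let $\phi$ be
  analytic near $\bD\in\K$. There exist $c>0$ and $\theta\in(1/2,1)$
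  such that $\sigma(D)\ge c\,|\phi(D)-\phi(\bD)|^\theta$ for all
  $D\in\K$ near $\bD$.
\end{thm}

\section{Problem statement}

Consider a network $\dot x=Ax$ with $A=[a_{ij}]\in\R^{n\times n}$. An
adversary can modify the edges in a nonempty set $\Ep$, within bounds
$-\infty\le\underline\Delta_{ij}\le0\le\overline\Delta_{ij}\le\infty$.
Let $\nH$ be the set of real matrices that vanish outside $\Ep$ and
respect these bounds on $\Ep$. An edge is \emph{saturated} if its entry
equals one of its bounds. For an energy $\epsilon>0$, set
\[
  \K=\nH\cap\mathbb B_\epsilon,\qquad f(\Delta)=\alpha(A+\Delta),\qquad
  \alpha_{\epsilon,\nH}(A)=\max_{\Delta\in\K}f(\Delta).
\]
The maximum is the \emph{structured pseudospectral abscissa}, and the
maximizers are the \emph{worst-case perturbations}. The network
withstands all admissible attacks exactly when
$\alpha_{\epsilon,\nH}(A)<0$.

Projecting onto $\K$ is inexpensive. If $\clip$ is the entry-wise
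projection onto $\nH$, then $\Pi(Y)=\clip(\eta Y)$, where $\eta$ is the
largest number in $(0,1]$ with $\|\clip(\eta Y)\|\le\epsilon$. Indeed,
this matrix minimizes $\|D-Y\|^2+(\eta^{-1}-1)\|D\|^2$ over $\nH$, and
it has norm $\epsilon$ if $\eta<1$. Also, since $0\in\nH$ is interior to
$\mathbb B_\epsilon$, every $G\in\Nc_\K(D)$ can be written as
\begin{equation}\label{eq:kkt}
  G=\nu D+Z,\qquad \nu\ge0,\quad \nu(\epsilon-\|D\|)=0,\qquad
  Z_{ij}(D'_{ij}-D_{ij})\le0\ \text{ for all }D'\in\nH,\ (i,j)\in\Ep .
\end{equation}

The iteration proposed in~\cite{LMC} is
\begin{equation}\label{eq:lmc}
  \Delta_{k+1}\in\arg\max_{\Delta\in\K}\ip{\Delta}{M(\Delta_k)},\qquad
  M(\Delta)=\re(yx^*),
\end{equation}
where $x,y$ belong to a rightmost eigenvalue of $A+\Delta$. According
to~\cite[Theorem~IV.6]{LMC}, it converges linearly to a worst-case
perturbation $\Dopt$ under four hypotheses:
\begin{itemize}
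\item[(H1)] the rightmost eigenvalue of $A+\Dopt$ is simple and, as we
  understand the statement, unique up to conjugation;
\item[(H2)] some edge of $\Ep$ is unsaturated and has
  $M(\Dopt)_{ij}\ne0$;
\item[(H3)] an explicit constant $r$, which contains the factor
  $\sqrt n\,\epsilon$, is less than one;
\item[(H4)] $\Delta_0$ is close enough to $\Dopt$.
\end{itemize}
We address the following questions:
\begin{enumerate}
\item Is there an iteration that converges without (H1)--(H4)? How fast
  does it converge, and when is its limit a worst-case perturbation?
\item When is linear convergence available at large energies?
\item For which networks can (H3) be dropped without
  modifying~\eqref{eq:lmc}?
\end{enumerate}
Section~\ref{sec:main} treats the first question, and
Section~\ref{sec:linear} treats the other two.

\section{Network stability at arbitrary energy: a convergent
  iteration}\label{sec:main}

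We first describe the optimality conditions that hold at rightmost
eigenvalues of any multiplicity. We then study the ascent of eigenvalue
means, and finally combine these ascents into an algorithm.

\subsection{Characterization of stationary perturbations}

For an eigenvalue $\lambda$ of $A+\Delta$ with spectral projector $P$,
let $X_h=(A+\Delta-\lambda I)^hP$ for $h\ge0$. This matrix vanishes when
$h$ is at least the algebraic multiplicity of $\lambda$. The conditions
in the next result are those of~\cite{BO}. We include a short proof of
the version we need.

\begin{prop}[Directions without ascent]\label{prop:necessary}
  Let $E\in\R^{n\times n}$, and suppose $f(\Delta+tE)\le f(\Delta)$
  along a sequence $t\downarrow0$. Then, for every rightmost eigenvalue
  of $A+\Delta$,
  \begin{equation}\label{eq:stat}
    \re\Tr(X_0E)\le0,\qquad \Tr(X_1E)\in(-\infty,0],\qquad
    \Tr(X_hE)=0\quad(h\ge2).
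  \end{equation}
\end{prop}
\begin{proof}
  Write the eigenvalues of $A+\Delta+tE$ that tend to $\lambda$ as
  $\lambda+z_l$. By Lemma~\ref{lem:power},
  \[
    \pi_h:=\sum_l z_l^h=ht\Tr(X_{h-1}E)+O(t^2).
  \]
  Along the sequence, every $\re z_l$ is nonpositive. Taking $h=1$ gives
  the first condition and $\re z_l=O(t)$. Hence
  $\re\pi_2=O(t^2)-\sum_l(\im z_l)^2$, which gives $\re\Tr(X_1E)\le0$
  and $z_l=O(t^{1/2})$. It follows that
  $\im\pi_2=2\sum_l\re z_l\im z_l$ and all $\pi_h$ with $h\ge3$ are
  $O(t^{3/2})$. This proves the remaining conditions.
\end{proof}

We call $\Delta\in\K$ \emph{stationary} if~\eqref{eq:stat} holds for
every rightmost eigenvalue and every $E\in\K-\Delta$. Every local
maximizer of $f$ on $\K$ is stationary. As with any first-order
condition, the converse can fail. For a simple eigenvalue,
$P=xy^*/(y^*x)$, and the condition says that $\Delta$ maximizes
$\ip{\cdot}{\re(yx^*)}$ over $\K$, as in~\cite[Theorem~IV.1]{LMC}.

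For later use, note that~\eqref{eq:stat} is equivalent to
$\re(\omega\Tr(X_hE))\le0$ for all \emph{admissible pairs} $(h,\omega)$.
These are the pairs with $\omega=1$ if $h=0$, with
$\omega\in\{1,\pm\iu\}$ if $h=1$, and with $\omega\in\{\pm1,\pm\iu\}$ if
$h\ge2$.

\subsection{Ascent of eigenvalue means}

List the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A+\Delta$ with
multiplicity and by decreasing real part. Let $p(\Delta)$ be the number
of rightmost ones. For $p=1,\dots,n$, define
\[
  \phi_p(\Delta)=\frac1p\sum_{l=1}^p\re\lambda_l,\qquad
  \U_p=\{\Delta:\re\lambda_p>\re\lambda_{p+1}\},
\]
with $\U_n=\R^{n\times n}$. Each $\phi_p$ is continuous and
semi-algebraic, and
\begin{equation}\label{eq:minorant}
  \phi_p(\Delta)\le f(\Delta),\quad\text{with equality if and only if }
  p\le p(\Delta).
\end{equation}
By Lemma~\ref{lem:power}, $\phi_p$ is analytic on the open set $\U_p$.
Its gradient there is $P_p^\top/p$, where $P_p$ is the real spectral
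projector of $\lambda_1,\dots,\lambda_p$. Since $\bD\in\U_{p(\bD)}$ for
every $\bD$, the function $\phi_{p(\bD)}$ is analytic near $\bD$ and
touches $f$ from below at $\bD$, whatever the Jordan structure.

Fix a maximal stepsize $\tau>0$ and a window width $w>0$. Both are
arbitrary. The \emph{active indices} at $\Delta$ are
\[
  \mathcal P(\Delta)=\{p:\Delta\in\U_p,\ \re\lambda_p\ge f(\Delta)-w\}.
\]
This set contains $p(\Delta)$. Algorithm~\ref{alg:run} performs
projected gradient ascent on one of the means. We call each execution of
it a \emph{run}. By~\eqref{eq:proj}, $\phi_p$ does not decrease along a
run.

\begin{algorithm}[h]
  \caption{Ascent of an eigenvalue mean}\label{alg:run}
  \textbf{Input:} index $p$, point $D\in\K$, length $N$\\
  \textbf{Output:} final value of $D$
  \begin{algorithmic}[1]
    \State $t\gets\tau$
    \For{$N$ steps}
      \State \textbf{if} $D\notin\U_p$ \textbf{then} stop
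      \State $G\gets\nabla\phi_p(D)$, \ $d\gets\Pi(D+tG)-D$
      \If{$\phi_p(D+d)\ge\phi_p(D)+\frac12\ip{G}{d}$}
        $D\gets D+d$ \Comment{accepted step}
      \Else{} $t\gets t/2$ \Comment{rejected step}
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

If $p$ counts one simple real eigenvalue or one simple conjugate pair,
then $\nabla\phi_p=M/(y^*x)$. In that case the trial point solves the
linear problem in~\eqref{eq:lmc} with a quadratic penalty on the
displacement.

The next result describes runs near an arbitrary point of $\K$.

\begin{lem}[Trapping neighborhoods]\label{lem:trap}
  Let $\bD\in\K$, $p=p(\bD)$, and $s=f(\bD)-\phi_p$. There exist a
  relatively open neighborhood $V(\bD)$ of $\bD$ in $\K$ and constants
  $C,\gamma>0$ and $\theta\in(1/2,1)$ such that $p$ is active throughout
  $V(\bD)$ and the following holds. If a run with index $p$ and length
  $N$ starts at $D\in V(\bD)$ and ends at $D'$ with $s(D')\ge0$, then
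  \begin{enumerate}
  \item[(i)] all its points lie in $V(\bD)$;
  \item[(ii)] the norms of its accepted steps add up to at most
    $C\big(s(D)^{1-\theta}-s(D')^{1-\theta}\big)$;
  \item[(iii)] $s(D')\le CN^{-1-\gamma}$.
  \end{enumerate}
\end{lem}

The proof is in the Appendix. A faster rate requires a growth condition.
We say that $\bD\in\K$ has \emph{quadratic growth} with modulus $\mu>0$
if
\begin{equation}\label{eq:qg}
  f(\bD)-f(\Delta)\ge\mu\|\Delta-\bD\|^2
  \quad\text{for all }\Delta\in\K\text{ near }\bD .
\end{equation}

\begin{prop}[Local linear convergence of runs]\label{prop:linear}
  Let $\bD$ satisfy~\eqref{eq:qg}, and let $p=p(\bD)$ and
  $s=f(\bD)-\phi_p$. Let $L>0$ be a Lipschitz constant of $\nabla\phi_p$
  near $\bD$, and define
  \begin{equation}\label{eq:q}
    t_*=\min\Big\{\tau,\frac1{2L}\Big\},\qquad \kappa=\mu t_*,\qquad
    q=\min\Big\{\frac{3+3\kappa}{3+5\kappa},\frac3{\kappa^2}\Big\}<1 .
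  \end{equation}
  There is a neighborhood $W$ of $\bD$ in $\K$ such that
  \begin{enumerate}
  \item[(i)] for $D\in W$ and $G=\nabla\phi_p(D)$,
    \[
      \mu\|D-\bD\|^2\le s(D)\le
      \frac{3+5\kappa}{4\kappa}\ip{G}{\Pi(D+t_*G)-D};
    \]
  \item[(ii)] a run with index $p$ that starts in $W$ stays in $W$,
    rejects at most $\log_2(\tau/t_*)$ steps, and multiplies $s$ by at
    most $q$ at each accepted step.
  \end{enumerate}
\end{prop}

The proof is also in the Appendix. Taking $\bD=\Dopt$ gives local linear
convergence with (H1)--(H3) replaced by quadratic growth, provided that
$p(\Dopt)$ is known. We remove this proviso next.

\subsection{Iterative computation of the structured pseudospectral
  abscissa}

The appropriate index depends on the unknown limit. If $p$ is too small,
the curvature of $\phi_p$ may be unbounded along the run. If $p$ is too
large, $\phi_p$ stays below $f$. Algorithm~\ref{alg:main} tries all
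active indices and follows the \emph{largest} one whose mean comes
within $\epsilon/N$ of the best abscissa found. Lemma~\ref{lem:trap}
explains this tolerance: an appropriate index attains an error of
smaller order than $1/N$.

A mean does not test the rightmost eigenvalues separately, so the
algorithm also evaluates $f$ at some additional points. A \emph{cluster}
at $\Delta$ is a nonempty set $S\subseteq\Lambda(A+\Delta)$, with real
parts at least $f(\Delta)-w$, whose diameter is less than its distance
to the rest of the spectrum (the distance to the empty set is infinite).
Two clusters are nested or disjoint, so there are fewer than $2n$. Let
$P_S$, $m_S$, and $c_S$ be the spectral projector, total multiplicity,
and mean eigenvalue of $S$. The \emph{probes} $\mathcal Q_k(\Delta)$ are
the points
\begin{equation}\label{eq:probe}
  \Delta+2^{-j}\big(\Pi(\Delta+G)-\Delta\big)\in\K,\qquad
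  G=\re\big(\omega(A+\Delta-c_SI)^hP_S\big)^\top,
\end{equation}
where $S$ is a cluster, $0\le h<m_S$, $\omega\in\{\pm1,\pm\iu\}$, and
$0\le j\le k$. The user may also supply finite sets of \emph{samples}
$\mathcal X_k\subset\K$. These may be empty.

\begin{algorithm}[h]
  \caption{Ascent with identification of the
    multiplicity}\label{alg:main}
  \textbf{Input:} $A,\nH,\epsilon,\tau,w$, initial guess
  $\Delta_0\in\K$, samples $\mathcal X_0,\mathcal X_1,\dots$\\
  \textbf{Output:} $\Delta_1,\Delta_2,\dots$
  \begin{algorithmic}[1]
    \State $\widehat\Delta\gets\Delta_0$
    \For{$k=0,1,\dots$}
      \State $N_k\gets2^k$
      \State for each $p\in\mathcal P(\Delta_k)$, let $D_p$ be the
        output of Algorithm~\ref{alg:run} with inputs $p,\Delta_k,N_k$
      \State replace $\widehat\Delta$ by a maximizer of $f$ among
        $\widehat\Delta$, the points $D_p$, $\mathcal Q_k(\Delta_k)$,
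        and $\mathcal X_k$
      \State $b_k\gets f(\widehat\Delta)$
      \State say that $p\in\mathcal P(\Delta_k)$ \emph{qualifies} if
        $\phi_p(D_p)\ge b_k-\epsilon/N_k$
      \If{some index qualifies} let $p_k$ be the largest one and set
        $\Delta_{k+1}\gets D_{p_k}$
      \Else{} $\Delta_{k+1}\gets\widehat\Delta$
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

By an \emph{eigenvalue computation} we mean finding the eigenvalues of
one matrix, together with the spectral projectors needed. Iteration $k$
involves at most $nN_k$ steps of runs and $8n^2(k+1)$ probes. Thus, for
a fixed network and $|\mathcal X_k|\le N_k$, the iterate $\Delta_k$ is
available after $O(N_k)$ eigenvalue computations. If the window contains
only one simple eigenvalue or conjugate pair, the iteration makes a
single run.

We can now state the main result.

\begin{thm}[Convergence of Algorithm~\ref{alg:main}]\label{thm:main}
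  Let $A\in\R^{n\times n}$, $\nH$, $\epsilon,\tau,w>0$,
  $\Delta_0\in\K$, and the finite sets $\mathcal X_k\subset\K$ be
  arbitrary. Then:
  \begin{enumerate}
  \item[(i)] $\Delta_k$ converges to a stationary perturbation
    $\Delta_\infty$ with $f(\Delta_\infty)\ge f(\Delta_0)$, and
    $p_k=p(\Delta_\infty)$ for all large $k$.
  \item[(ii)] There is $\gamma>0$ such that
    $0\le f(\Delta_\infty)-f(\Delta_k)=O(N_k^{-1-\gamma})$.
  \item[(iii)] If $\Delta_\infty$ has quadratic growth and $q$ is given
    by~\eqref{eq:q}, then, for every $q^\dagger\in(q,1)$,
    \[
      f(\Delta_\infty)-f(\Delta_k)=O\big((q^\dagger)^{N_k}\big),\qquad
      \|\Delta_k-\Delta_\infty\|^2=O\big((q^\dagger)^{N_k}\big).
    \]
  \item[(iv)] There is $\delta>0$, independent of $\Delta_0$ and of the
    samples, such that $f(\Delta_\infty)=\alpha_{\epsilon,\nH}(A)$
    whenever $f(\Delta_0)>\alpha_{\epsilon,\nH}(A)-\delta$. In
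    particular, this holds if $\Delta_0$ is close enough to any
    worst-case perturbation.
  \item[(v)] If $\bigcup_k\mathcal X_k$ is dense in $\K$, then
    $f(\Delta_\infty)=\alpha_{\epsilon,\nH}(A)$ for every $\Delta_0$.
  \end{enumerate}
\end{thm}
\begin{proof}
  The values $b_k$ are nondecreasing and bounded. Let
  $a\ge f(\Delta_0)$ be their limit. By construction
  and~\eqref{eq:minorant},
  \begin{equation}\label{eq:sandwich}
    b_k-\epsilon/N_k\le f(\Delta_{k+1})\le b_k\le a .
  \end{equation}
  Hence all accumulation points of the iterates belong to the compact
  set $\mathcal Z=\{\Delta\in\K:f(\Delta)=a\}$.

  We first show that some index qualifies at every late iteration. Each
  run made by the algorithm ends with $\phi_p(D_p)\le f(D_p)\le a$.
  Therefore the condition $s(D')\ge0$ of Lemma~\ref{lem:trap} holds for
  every $\bD\in\mathcal Z$. If $\Delta_k\in V(\bD)$ and $p=p(\bD)$, the
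  lemma gives
  \[
    \phi_p(D_p)\ge a-CN_k^{-1-\gamma}\ge b_k-CN_k^{-1-\gamma}.
  \]
  Consequently, there is $k(\bD)$ such that
  \begin{equation}\label{eq:qualify}
    k\ge k(\bD),\ \Delta_k\in V(\bD)\quad\Longrightarrow\quad
    p(\bD)\text{ qualifies at iteration $k$, and }
    D_{p(\bD)}\in V(\bD).
  \end{equation}
  Finitely many of the sets $V(\bD)$ cover $\mathcal Z$, and their union
  contains $\Delta_k$ for all large $k$. Thus $p_k$ is defined for all
  large $k$.

  Next we show that $p_k$ is eventually constant. Let
  $p^*=\limsup_kp_k$, and take $k_0$ such that $p_k$ is defined and at
  most $p^*$ for $k\ge k_0$. Choose a subsequence along which $p_k=p^*$
  and $\Delta_{k+1}$ converges, and call its limit
  $\Delta_\infty\in\mathcal Z$. Along it,
  $\phi_{p^*}(\Delta_{k+1})\ge b_k-\epsilon/N_k$. Hence
  $\phi_{p^*}(\Delta_\infty)=a=f(\Delta_\infty)$,
  and~\eqref{eq:minorant} gives $p(\Delta_\infty)\ge p^*$. Pick
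  $k_1\ge\max\{k_0,k(\Delta_\infty)\}$ with
  $\Delta_{k_1}\in V(\Delta_\infty)$. Since the algorithm selects the
  largest qualifying index,~\eqref{eq:qualify} yields
  \[
    p^*\ge p_{k_1}\ge p(\Delta_\infty)\ge p^* .
  \]
  So $p_{k_1}=p(\Delta_\infty)$, and~\eqref{eq:qualify} also gives
  $\Delta_{k_1+1}\in V(\Delta_\infty)$. By induction,
  $p_k=p(\Delta_\infty)$ and $\Delta_k\in V(\Delta_\infty)$ for all
  $k\ge k_1$.

  From iteration $k_1$ on, the algorithm therefore follows consecutive
  runs on the single function $\phi_{p^*}$. The bounds in
  Lemma~\ref{lem:trap}(ii) telescope, so
  $\sum_k\|\Delta_{k+1}-\Delta_k\|<\infty$ and the whole sequence
  converges to $\Delta_\infty$. Moreover, with $s=a-\phi_{p^*}$,
  \[
    0\le a-f(\Delta_k)\le s(\Delta_k).
  \]
  Statement (ii) now follows from Lemma~\ref{lem:trap}(iii). Under
  quadratic growth, there is $k_2\ge k_1$ with $\Delta_{k_2}\in W$, and
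  Proposition~\ref{prop:linear}(ii) gives
  \[
    s(\Delta_k)\le
    q^{\,N_k-N_{k_2}-(k-k_2)\log_2(\tau/t_*)}\,s(\Delta_{k_2}),
    \qquad k\ge k_2 .
  \]
  Together with Proposition~\ref{prop:linear}(i), this proves (iii).

  To complete (i), we check stationarity. Fix a rightmost eigenvalue
  $\lambda$ of $A+\Delta_\infty$, with multiplicity $m$, and an
  admissible pair $(h,\omega)$ with $h<m$. Let $G=\re(\omega X_h)^\top$
  and $E=\Pi(\Delta_\infty+G)-\Delta_\infty$. For large $k$, the
  eigenvalues of $A+\Delta_k$ near $\lambda$ form a cluster of total
  multiplicity $m$. Its mean and projector converge to $\lambda$ and
  $P$. Hence, for each fixed $j$, the point $\Delta_\infty+2^{-j}E$ is a
  limit of probes~\eqref{eq:probe}. Since $f\le a$ at all probes,
  $f(\Delta_\infty+2^{-j}E)\le f(\Delta_\infty)$ for all $j$.
  Proposition~\ref{prop:necessary} and~\eqref{eq:proj} then give
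  \[
    \|E\|^2\le\ip{G}{E}=\re(\omega\Tr(X_hE))\le0 .
  \]
  Thus $E=0$, that is, $G\in\Nc_\K(\Delta_\infty)$. As this holds for
  all such $\lambda$ and $(h,\omega)$, and $X_h=0$ for $h\ge m$, the
  limit is stationary.

  For (iv), cover the compact set of worst-case perturbations by
  finitely many of their trapping neighborhoods. By compactness, there
  is $\delta>0$ such that these also cover
  $\{\Delta\in\K:f(\Delta)>\alpha_{\epsilon,\nH}(A)-\delta\}$. If
  $\Delta_0$ is in this set, so is $\Delta_k$ for all large $k$, because
  $f(\Delta_k)\to a\ge f(\Delta_0)$. At a worst-case perturbation, the
  condition $s(D')\ge0$ in Lemma~\ref{lem:trap} holds for every run.
  Hence $b_k\ge\alpha_{\epsilon,\nH}(A)-o(1)$, and
  $a=\alpha_{\epsilon,\nH}(A)$. Finally, (v) holds because $f$ is
  continuous and is at most $a$ at every sample.
\end{proof}

The density condition in (v) holds almost surely if one independent
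sample per iteration is drawn from a distribution with support $\K$. In
that case, the error with respect to $\alpha_{\epsilon,\nH}(A)$ obeys
(ii), and obeys (iii) under quadratic growth, from any initial guess.
These rates are asymptotic. Their constants depend on the data and on
the trajectory, and we do not bound the time needed to reach the set in
(iv). For large $\epsilon$, the problem includes deciding the stability
of an interval matrix, which is NP-hard~\cite{Nem}.

\begin{rem}[Small energies]
  Suppose (H1) holds, and let $\nu$ be the multiplier in~\eqref{eq:kkt}
  of $G=\nabla f(\Dopt)$. Then $\ip{G}{E}\le-\nu\|E\|^2/2$ for
  $E\in\K-\Dopt$, so one can take $\mu=(\nu-L)/2$ if $\nu>L$. When no
  edge is saturated, $\nu\epsilon$ is the norm of the restriction of $G$
  to $\Ep$. If this norm stays away from zero and $L$ stays bounded as
  $\epsilon\to0$, the iterates converge with factor
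  $\sqrt q\le\sqrt3/\kappa=O(\epsilon)$. This is the order obtained
  in~\cite{LMC}, and~\eqref{eq:q} has no explicit dependence on $n$.
\end{rem}

\section{Linear convergence beyond small energies}\label{sec:linear}

Here we answer questions 2) and 3). Both answers rest on quadratic
growth, so we begin by examining when it holds.

\subsection{Conditions for quadratic growth}

The theorem of~\cite{LMC} is derived there from two estimates, with
constants $\ell>0$ and $r^\dagger<1$. The first is its Lemma~IV.5: for
$M'$ near $M(\Dopt)$, every maximizer $D$ of $\ip{\cdot}{M'}$ over $\K$
satisfies
\begin{equation}\label{eq:est1}
  \|D-\Dopt\|\le\ell\epsilon\,\|M'-M(\Dopt)\| .
\end{equation}
The second is where (H3) enters its proof: for $\Delta$ near $\Dopt$,
\begin{equation}\label{eq:est2}
  \ell\epsilon\,\|M(\Delta)-M(\Dopt)\|\le r^\dagger\|\Delta-\Dopt\|_2 .
\end{equation}
The next result shows that quadratic growth is a weaker requirement.
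Section~\ref{sec:examples} shows that it is strictly weaker.

\begin{prop}[Contraction implies quadratic growth]\label{prop:contr}
  A worst-case perturbation that satisfies (H1), \eqref{eq:est1},
  and~\eqref{eq:est2} has quadratic growth.
\end{prop}
\begin{proof}
  Otherwise, there are $Y_j\in\K$ with $Y_j\to\Dopt$ and
  $f(\Dopt)-f(Y_j)<j^{-2}\|Y_j-\Dopt\|^2$. Let $D_j$ maximize
  $f(D)-j^{-1}\|D-Y_j\|^2$ over $\K$. Comparing with $D=Y_j$ gives
  $\|D_j-Y_j\|^2<j^{-1}\|Y_j-\Dopt\|^2$. Hence $D_j\to\Dopt$,
  $D_j\ne\Dopt$, and $\|D_j-Y_j\|=o(\|D_j-\Dopt\|)$.

  Near $\Dopt$, the function $f$ is smooth with gradient $M/(y^*x)$,
  where $0<y^*x\le1$. By first-order optimality, $D_j$ maximizes
  $\ip{\cdot}{M_j}$ over $\K$ for a matrix
  $M_j=M(D_j)+o(\|D_j-\Dopt\|)$. Now~\eqref{eq:est1}
  and~\eqref{eq:est2} give
  $\|D_j-\Dopt\|\le(r^\dagger+o(1))\|D_j-\Dopt\|$, a contradiction.
\end{proof}

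Fix $\nH$, $\epsilon$, and the entries of $A$ outside $\Ep$. A statement
holds for \emph{generic weights} if it holds for all
$(a_{ij})_{(i,j)\in\Ep}$ outside a closed semi-algebraic set of
dimension less than $|\Ep|$. Such a set has measure zero.

\begin{thm}[Generic linear convergence at any energy]\label{thm:generic}
  The following holds for generic weights. Let $\Dopt$ be a worst-case
  perturbation, and let $G=\nabla\phi_{p}(\Dopt)$ with $p=p(\Dopt)$.
  Assume that
  \begin{enumerate}
  \item[(a)] $G_{ij}\ne0$ for some unsaturated edge of $\Ep$, or
  \item[(b)] $G_{ij}\ne0$ for every edge of $\Ep$.
  \end{enumerate}
  Then $\Dopt$ is the only worst-case perturbation, and it has quadratic
  growth. Consequently, in cases (iv) and (v) of
  Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} converges to $\Dopt$
  at the linear rate in (iii).
\end{thm}
\begin{proof}
  We first show, for arbitrary weights, that either assumption gives
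  $c>0$ such that
  \begin{equation}\label{eq:exposed}
    \ip{G}{E}\le-c\|E\|^2\quad\text{for all }E\in\K-\Dopt .
  \end{equation}
  By~\eqref{eq:minorant}, $\Dopt$ maximizes $\phi_p$ over $\K$, so $G$
  has a decomposition~\eqref{eq:kkt}. If $\nu>0$, then
  $\|\Dopt+E\|\le\|\Dopt\|$, and hence
  $\ip{G}{E}\le\nu\ip{\Dopt}{E}\le-\nu\|E\|^2/2$. If $\nu=0$, then $G$
  vanishes on the unsaturated edges, so (b) must hold. In that case
  $\ip{G}{E}=-\sum_{\Ep}|G_{ij}||E_{ij}|$, and~\eqref{eq:exposed}
  follows from $\|E\|\le2\epsilon$.

  For $Y$ supported on $\Ep$, let $v(Y)=\alpha_{\epsilon,\nH}(A+Y)$. The
  structured pseudospectral abscissa is a semi-algebraic function of the
  weights. For generic weights, $v$ is therefore $C^2$ near $0$. We have
  $\phi_p(\Dopt+Y)\le\alpha(A+Y+\Dopt)\le v(Y)$, with equality at $Y=0$.
  So the derivative of $v$ at $0$ is $\ip{G}{\cdot}$, and for some $C>0$
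  and all small $Y$,
  \[
    v(Y)\le v(0)+\ip{G}{Y}+C\|Y\|^2 .
  \]
  Choose $\eta\in(0,1)$ such that $C\eta\le c/2$ and this bound holds
  for $\|Y\|\le2\epsilon\eta$. For $E\in\K-\Dopt$, write
  \[
    A+\Dopt+E=(A+\eta E)+\big(\Dopt+(1-\eta)E\big).
  \]
  The last term belongs to $\K$. Using~\eqref{eq:exposed}, we conclude
  that
  \[
    f(\Dopt+E)\le v(\eta E)\le f(\Dopt)-\frac{c\eta}2\|E\|^2 .
  \]
  This holds on all of $\K$, which proves both growth and uniqueness.
\end{proof}

Under (H1), assumption (a) is the same as (H2). Thus, for generic
weights, (H3) is not needed for linear convergence of
Algorithm~\ref{alg:main}. Assumption (b) also admits fully saturated
perturbations, and neither assumption requires simple eigenvalues.

\subsection{The original iteration on cooperative networks}

We now return to~\eqref{eq:lmc}, with its linear problem solved exactly
whether or not the solution is fully saturated. On cooperative networks,
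that is, those with a Metzler matrix, it needs no stepsize control near
a worst-case perturbation.

\begin{thm}[Local convergence of~\eqref{eq:lmc} at any
  energy]\label{thm:coop}
  Let $\epsilon>0$ be arbitrary, and assume $a_{ij}>0$ for all
  $(i,j)\in\Ep$ with $i\ne j$. Let $\Dopt$ be a worst-case perturbation
  such that $A+\Dopt$ is Metzler and irreducible. If $\Dopt$ has
  quadratic growth, which is the case for generic weights,
  then~\eqref{eq:lmc} converges to $\Dopt$ from every $\Delta_0\in\K$
  close enough to it. Moreover, there is $\hat q\in(0,1)$ such that
  \[
    \mu\|\Delta_k-\Dopt\|^2\le\alpha_{\epsilon,\nH}(A)-f(\Delta_k)
    \le\hat q^{\,k}\big(\alpha_{\epsilon,\nH}(A)-f(\Delta_0)\big).
  \]
\end{thm}
\begin{proof}
  By the Perron--Frobenius theorem, $p(\Dopt)=1$. Near $\Dopt$, the
  gradient of $f=\phi_1$ is a positive multiple of $M$ and has positive
  entries. So assumption (b) of Theorem~\ref{thm:generic} holds, which
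  proves the claim on generic weights.

  Let $\Delta\in\K$ be near $\Dopt$, and let $D$ be its successor
  under~\eqref{eq:lmc}. Put $d=D-\Delta$, $G=\nabla f(\Delta)$, and
  $B=A+\Delta$. By~\eqref{eq:exposed}, $\Dopt$ is the only successor of
  itself. By compactness, $D\to\Dopt$ as $\Delta\to\Dopt$.

  The matrix $D$ is nonnegative, since replacing a negative entry by
  zero keeps it in $\K$ and increases $\ip{G}{D}$. In particular,
  $\Dopt$ is nonnegative. Thus the attacked off-diagonal entries of $B$
  and $B+d$ are positive, and both matrices are Metzler and irreducible.
  Write $G=\nu D+Z$ as in~\eqref{eq:kkt}. On $\Ep$ we have $Z_{ij}\ge0$.
  Indeed, $Z_{ij}<0$ would force $D_{ij}=\underline\Delta_{ij}\le0$,
  hence $D_{ij}=0$ and $Z_{ij}=G_{ij}>0$. Since $\|\Delta\|\le\|D\|$
  when $\nu>0$, we obtain
  \begin{equation}\label{eq:gap}
    \ip{G}{d}\ge\frac\nu2\|d\|^2+\sum_{(i,j)\in\Ep}Z_{ij}|d_{ij}| .
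  \end{equation}

  For irreducible Metzler matrices, the Collatz--Wielandt formula reads
  \[
    \alpha(B)=\min_{u\in\R^n}\max_i
    \Big(B_{ii}+\sum_{j\ne i}B_{ij}e^{u_j-u_i}\Big).
  \]
  It shows that $\alpha$ is jointly convex in the diagonal entries and
  the logarithms of the positive off-diagonal entries,
  cf.~\cite{Kingman,Nussbaum}. With all sums taken over $\Ep$, the
  tangent inequality in these variables gives, as $\Delta\to\Dopt$,
  \begin{align*}
    f(D)-f(\Delta)&\ge\sum_{i=j}G_{ij}d_{ij}
      +\sum_{i\ne j}G_{ij}B_{ij}\log\Big(1+\frac{d_{ij}}{B_{ij}}\Big)\\
    &=\ip{G}{d}-(1+o(1))\sum_{i\ne j}
      \frac{(\nu D_{ij}+Z_{ij})\,d_{ij}^2}{2B_{ij}} .
  \end{align*}
  In the last sum, $|d_{ij}|/B_{ij}\to0$, while $D_{ij}/B_{ij}$ tends to
  $(\Dopt)_{ij}/(a_{ij}+(\Dopt)_{ij})<1$. Fix $\vartheta\in(0,1)$ larger
  than all these limits. By~\eqref{eq:gap}, for $\Delta$ close enough to
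  $\Dopt$,
  \[
    f(D)-f(\Delta)\ge(1-\vartheta)\ip{G}{d}.
  \]
  Since $D$ maximizes $\ip{G}{\cdot}$ over $\K$, we have
  $\ip{G}{d}\ge\ip{G}{\Pi(\Delta+t_*G)-\Delta}$. With
  $s=\alpha_{\epsilon,\nH}(A)-f$, Proposition~\ref{prop:linear}(i) now
  gives
  \[
    s(D)\le\hat q\,s(\Delta),\qquad
    \hat q=1-\frac{4\kappa(1-\vartheta)}{3+5\kappa}.
  \]
  Choose $\rho>0$ such that, whenever $\|\Delta-\Dopt\|<\rho$, this
  inequality holds and both $\Delta$ and $D$ satisfy~\eqref{eq:qg}. The
  set $\{\Delta\in\K:\|\Delta-\Dopt\|<\rho,\ s(\Delta)<\mu\rho^2\}$ is
  then invariant, and the result follows by induction.
\end{proof}

The hypotheses on $A$ and $A+\Dopt$ hold, for instance, if $A$ is
Metzler and irreducible and the adversary cannot remove a link, in the
sense that $a_{ij}+\underline\Delta_{ij}>0$ on the attacked off-diagonal
edges.

\section{Examples}\label{sec:examples}

We give two examples that can be checked by hand. In the first, the
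iteration~\eqref{eq:lmc} fails although (H1) and (H2) hold. In the
second, both of these hypotheses fail.

\subsection{Two nodes with inhibitory links}

Let
\[
  A=\begin{pmatrix}-2&-1\\-1&-2\end{pmatrix},\qquad
  \Delta=\begin{pmatrix}0&\delta_1\\ \delta_2&0\end{pmatrix},\qquad
  \delta_1,\delta_2\ge0,\qquad\epsilon=3\sqrt2 .
\]
The matrix $A$ is Hurwitz, and
$f(\Delta)=-2+\re\sqrt{(\delta_1-1)(\delta_2-1)}$. We have $f\le-1$
unless $\delta_1,\delta_2>1$. In that region, the inequality of
arithmetic and geometric means and the energy bound give
\[
  f(\Delta)\le\frac{\delta_1+\delta_2-6}2
  \le-\frac{(\delta_1-3)^2+(\delta_2-3)^2}{12}.
\]
So $(3,3)$ is the only worst-case perturbation, and
$\alpha_{\epsilon,\nH}(A)=0$. Thus $\epsilon$ is exactly the energy at
which stability is lost. The worst-case perturbation satisfies (H1),
(H2), and quadratic growth.

In the same region,~\eqref{eq:lmc} maps $(\delta_1,\delta_2)$ to a
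positive multiple of $(\delta_2-1,\delta_1-1)$. The imbalance
$|\delta_1-\delta_2|/(\delta_1+\delta_2)$ is therefore multiplied by
\[
  \frac{\delta_1+\delta_2}{\delta_1+\delta_2-2}\ge\frac32 .
\]
Every trajectory that starts in the region with $\delta_1\ne\delta_2$
leaves it, however close to $(3,3)$ it begins. Hence (H3) cannot simply
be deleted from the theorem of~\cite{LMC}, and the condition $a_{ij}>0$
cannot be deleted from Theorem~\ref{thm:coop}. By
Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} converges linearly to
$(3,3)$ from all nearby initial guesses.

\subsection{A saturated attack with a defective eigenvalue}

Let
\[
  A=\begin{pmatrix}-2&1\\-1&-3\end{pmatrix},\qquad
  \Delta=\begin{pmatrix}\delta_1&0\\0&0\end{pmatrix},\qquad
  |\delta_1|\le1,\qquad\epsilon\ge1 .
\]
The eigenvalues of $A+\Delta$ are
$\big(\delta_1-5\pm\sqrt{(\delta_1+1)^2-4}\big)/2$, so
$f=(\delta_1-5)/2$ on $\K$. The worst-case perturbation $\delta_1=1$ is
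fully saturated and creates a Jordan block of size two at $-2$. Neither
the theorem of~\cite{LMC} nor that of~\cite{ADN} applies there. This
point is the only stationary perturbation, and it has quadratic growth
with $\mu=1/4$. Theorem~\ref{thm:main} therefore gives linear
convergence to it from every initial guess, without samples.

\section{Conclusions}

We have shown that ascending means of rightmost eigenvalues, with the
number of eigenvalues selected adaptively, converges to a stationary
perturbation for all networks, energies, and initial guesses. Nearly
optimal initial guesses or dense sampling make the limit a worst-case
perturbation, and quadratic growth makes the rate linear. We have also
identified a class of cooperative networks on which the original
iteration converges locally at any energy. The analysis assumes exact
arithmetic, and the rates of Algorithm~\ref{alg:main} are asymptotic.
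Open directions include bounding the number of iterations needed to
identify the multiplicity, allowing inexact invariant subspaces, and
evaluating the algorithm numerically on large networks.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
  Choose $\rho>0$ so small that, on the closed ball $\mathcal B$ of
  radius $2\rho$ about $\bD$, the index $p$ is active and $|s|\le1$, and
  Theorem~\ref{thm:loj} holds for $\phi_p$ on $\K\cap\mathcal B$ with
  constants $c,\theta$. Let $L_0>0$ be a Lipschitz constant of
  $\nabla\phi_p$ on $\mathcal B$, enlarged so that
  $\|\nabla\phi_p\|\le\rho L_0$ there. Define
  \[
    t_0=\min\Big\{\tau,\frac1{2L_0}\Big\},\quad
    c_0=\frac{c^2}{2\tau(L_0+1/t_0)^2},\quad
    c_1=\min\Big\{\frac{c_0}4,\frac12\Big\},\quad
    C_1=\frac{\sqrt{2\tau/c_1}}{1-\theta},
  \]
  and let
  \[
    V(\bD)=\{D\in\K:\|D-\bD\|+C_1|s(D)|^{1-\theta}<\rho\}.
  \]
  Since $s$ does not increase along the run and is nonnegative at its
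  end, it is nonnegative at all its points. We show by induction that
  the current point $D$ lies in $V(\bD)$ and the current stepsize
  satisfies $t\ge t_0$.

  If $t\le1/L_0$, then $\|d\|\le\rho$ by~\eqref{eq:proj}. So
  $D+d\in\mathcal B$, and
  \begin{equation}\label{eq:armijo}
    \phi_p(D+d)-\phi_p(D)\ge\ip{G}{d}-\frac{L_0}2\|d\|^2
    \ge\frac12\ip{G}{d}.
  \end{equation}
  Hence steps are rejected only when $t>1/L_0$. The bound $t\ge t_0$ is
  preserved, and there are at most $n_0=\log_2(\tau/t_0)$ rejections.

  Consider an accepted step, and write $s=s(D)$ and $s_+=s(D+d)$. The
  acceptance test and~\eqref{eq:proj} give
  \begin{equation}\label{eq:decrease}
    \|d\|^2\le2\tau(s-s_+).
  \end{equation}
  If $s=0$, then $d=0$. Assume $s>0$. Then
  $\|d\|\le\sqrt{2\tau s}\le C_1s^{1-\theta}<\rho$, so
  $D+d\in\mathcal B$. By Theorem~\ref{thm:loj} and the first relation
  in~\eqref{eq:proj},
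  \begin{equation}\label{eq:slope}
    c\,s_+^\theta\le\sigma(D+d)\le\|\nabla\phi_p(D+d)-G+d/t\|
    \le(L_0+1/t_0)\|d\| .
  \end{equation}
  With~\eqref{eq:decrease}, this gives $s-s_+\ge c_0s_+^{2\theta}$. If
  $s_+\ge s/2$, the right-hand side is at least $c_0s^{2\theta}/4$.
  Otherwise, $s-s_+\ge s/2\ge s^{2\theta}/2$. In both cases,
  \begin{equation}\label{eq:recursion}
    s-s_+\ge c_1s^{2\theta}.
  \end{equation}
  From~\eqref{eq:decrease},~\eqref{eq:recursion}, and the concavity of
  $u\mapsto u^{1-\theta}$,
  \[
    \|d\|\le\sqrt{2\tau/c_1}\,(s-s_+)s^{-\theta}
    \le C_1\big(s^{1-\theta}-s_+^{1-\theta}\big).
  \]
  This shows that $D+d\in V(\bD)$, which completes the induction and
  proves (i). Summing over the run proves (ii).

  For (iii), we may assume $s(D')>0$. Let $\beta=2\theta-1\in(0,1)$. By
  the convexity of $u\mapsto u^{-\beta}$ and~\eqref{eq:recursion}, each
  accepted step satisfies
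  $s_+^{-\beta}-s^{-\beta}\ge\beta s^{-2\theta}(s-s_+)\ge\beta c_1$. The
  run stays in $\U_p$, so it does not stop early and accepts at least
  $N-n_0$ steps. Thus $s(D')\le(\beta c_1(N-n_0))^{-1/\beta}$ for
  $N>n_0$. Since also $s(D')\le1$, statement (iii) holds with
  $\gamma=1/\beta-1>0$ and a suitable $C\ge C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
  By~\eqref{eq:minorant} and~\eqref{eq:qg}, $s(D)\ge\mu\|D-\bD\|^2$ for
  $D\in\K$ near $\bD$. In particular,
  $\nabla\phi_p(\bD)\in\Nc_\K(\bD)$. We first show that the slope of
  $\phi_p$ satisfies
  \begin{equation}\label{eq:pl}
    \sigma(D)^2\ge3\mu\,s(D)\quad\text{for all }D\in\K\text{ near }\bD .
  \end{equation}
  The argument, by semi-algebraic curves, follows the approach
  of~\cite{DI}.

  The points near $\bD$ that violate~\eqref{eq:pl} form a semi-algebraic
  set that does not contain $\bD$. If $\bD$ is in its closure, curve
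  selection gives an analytic curve $\xi$ in this set for small $u>0$,
  with $\xi(0)=\bD$. Write
  \[
    \xi(u)=\bD+u^lY+O(u^{l+1}),\qquad s(\xi(u))=c\,u^j+O(u^{j+1}),
  \]
  with $Y\ne0$ and $c>0$. The growth bound gives $1\le j\le2l$, and
  $c\ge\mu\|Y\|^2$ if $j=2l$. For small $u>0$, every
  $Z\in\Nc_\K(\xi(u))$ is orthogonal to $\xi'(u)$, because
  $\ip{Z}{\xi(\cdot)}$ has a local maximum at $u$. Hence
  $(s\circ\xi)'(u)\le\sigma(\xi(u))\|\xi'(u)\|$, and
  \[
    \frac{\sigma(\xi(u))^2}{s(\xi(u))}\ge
    (1+o(1))\,\frac{j^2}{l^2}\,\frac{c}{\|Y\|^2}\,u^{j-2l}.
  \]
  As $u\downarrow0$, the right-hand side tends to infinity if $j<2l$,
  and to a limit of at least $4\mu$ if $j=2l$. This contradicts the
  choice of $\xi$ and proves~\eqref{eq:pl}.

  Take an open ball of radius $\rho$ about $\bD$, contained in $\U_p$,
  on which the Lipschitz bound holds and whose points in $\K$ satisfy
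  the growth bound and~\eqref{eq:pl}. Let
  \[
    W=\big\{D\in\K:\|D-\bD\|<\rho,\ s(D)<\mu\rho^2/(1+\tau L)^2\big\}.
  \]
  Let $D\in W$, $G=\nabla\phi_p(D)$, and $0<t\le\tau$. The projection is
  nonexpansive and $\bD=\Pi(\bD+t\nabla\phi_p(\bD))$, so
  \[
    \|D+d_t-\bD\|\le(1+\tau L)\|D-\bD\|<\rho .
  \]
  Thus all trial points lie in the ball, and the accepted ones lie in
  $W$. As in~\eqref{eq:armijo}, rejections occur only when $t>1/L$. So
  $t\ge t_*$ throughout the run, and there are at most
  $\log_2(\tau/t_*)$ rejections.

  For $t\in[t_*,\tau]$, the argument in~\eqref{eq:slope} gives
  $\sigma(D+d_t)\le3\|d_t\|/(2t_*)$. By~\eqref{eq:pl},
  \begin{equation}\label{eq:next}
    s(D+d_t)\le\frac{3\|d_t\|^2}{4\mu t_*^2}.
  \end{equation}
  Let $g=\ip{G}{d_{t_*}}$, so that $\|d_{t_*}\|^2\le t_*g$.
  Then~\eqref{eq:next} gives $s(D+d_{t_*})\le3g/(4\kappa)$. The
  Lipschitz bound gives
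  \[
    s(D)-s(D+d_{t_*})\le g+\frac L2\|d_{t_*}\|^2\le\frac54g .
  \]
  Adding the two inequalities proves (i).

  Finally, consider an accepted step, with stepsize $t\ge t_*$. Since
  $\ip{G}{d_t}\ge g$, it decreases $s$ by at least
  $g/2\ge2\kappa s(D)/(3+5\kappa)$. This gives the first bound in the
  definition of $q$. The growth bound at $D$ and at $D+d_t$ gives
  $\|d_t\|\le2\sqrt{s(D)/\mu}$. Substituting this in~\eqref{eq:next}
  yields $s(D+d_t)\le3s(D)/\kappa^2$, which is the second bound.
\end{proof}

\end{document}
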